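\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\vol}{vol}

\title{Learning Equilibria in Matching Markets at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching platform that learns from noisy feedback has to discover both whom to match and what to charge. Jagadeesan, Wei, Wang, Jordan, and Steinhardt measured the cost of this process by cumulative Subset Instability. They bounded it by $O(N\sqrt{nT\log(NT)})$ when at most $n$ of $N$ agents arrive in each of $T$ rounds. We show that, for arbitrary oblivious arrivals, the minimax regret is $\Theta(\min\{nT,N\sqrt{nT}\})$ for all $N$, $n$, and $T$, with no logarithmic factor on either side. Our algorithm draws prices from a Gibbs distribution on the dual polyhedron. These prices clear the market in expectation, and an isoperimetric argument shows that they do not overfit estimation errors. For separable linear preferences in dimension $d$, we improve the known bound by a factor of $\sqrt d$, up to logarithms, to the near-optimal $\widetilde O(\sqrt{dNnT})$. For adaptive arrivals and unstructured preferences we obtain $O(N\sqrt{nT\log n})$, and we show that this is tight when $N$ is large compared with $n$.
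\end{abstract}

\section{Introduction}

A platform that pairs customers with providers can lose its users in two ways. It can propose poor matches, or it can propose good matches at prices that some group of users could beat by trading among themselves. When preferences are learned from feedback, both mistakes will occur for a while. The cost of the first is well understood from the theory of combinatorial bandits. This paper asks about the total: \emph{exactly how much does it cost to learn an equilibrium, and are prices harder to learn than matches?}

We work in the framework of Jagadeesan et al.~\cite{JWWJS}, which adds bandit feedback to the assignment game of Shapley and Shubik~\cite{SS71}. The loss in a round is the \emph{Subset Instability} of the chosen outcome, that is, the most that any coalition could gain by leaving. Jagadeesan et al.\ play an outcome that is stable for upper confidence bounds on the utilities. We go beyond their guarantees in three ways. (i)~For unstructured preferences, we determine the minimax regret up to a universal constant. (ii)~For separable linear preferences, we determine the polynomial dependence on the dimension. (iii)~We show that the answer changes when arrivals can react to past feedback.

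\paragraph{The difficulty with prices.}
The usual way to remove a logarithm from a bandit bound is to shrink the confidence intervals until each fails with constant probability~\cite{AB09}. This suffices for choosing a matching. The benchmark is then one fixed optimal matching, and errors average out along it. Instability has no fixed benchmark. The blocking coalition is chosen after the errors are realized, and it can select the most underestimated of roughly $n^2$ pairs. A union bound over these pairs brings the logarithm back.

\paragraph{Designing prices that do not overfit.}
We randomize the prices instead. Among all price vectors that no pair blocks according to the estimates, we draw one with density decaying exponentially in the sum of the prices. The probability that customer $i$ then demands provider $j$ turns out to equal the probability that $j$ demands $i$. These probabilities form a fractional matching, which the platform plays. Our analysis rests on the following fact.

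\begin{lemma}[Informal, see Lemma~\ref{lem:main}]
Suppose that the estimates undershoot the truth by amounts of order $\eps$ whose joint tails are bounded as if they were independent. Then the expected gain of the best coalition against the random prices is at most $O(n\eps)$ plus the expected overestimation on the pairs that are played.
\end{lemma}

The estimates may overshoot in an arbitrary, dependent way. This is what allows the lemma to be applied to adaptively collected data.

\paragraph{The optimal cost of learning a stable matching.}
Table~\ref{tab} lists our bounds. Arrivals are \emph{oblivious} if they form an arbitrary sequence that is fixed in advance and unknown to the platform. This includes markets in which everyone is always present.

\begin{table}[h]
\centering\small
\begin{tabular}{llccc}
\toprule
Preferences & Arrivals & Bound in \cite{JWWJS} & Our upper bound & Our lower bound\\
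\midrule
Unstructured & oblivious & $O(N\sqrt{nT\log(NT)})$ & $O(N\sqrt{nT})$ & $\Omega(N\sqrt{nT})$\\
Separable linear & oblivious & $\widetilde O(d\sqrt{NnT})$ & $\widetilde O(\sqrt{dNnT})$ & $\Omega(\sqrt{dNnT})$\\
Unstructured & adaptive & $O(N\sqrt{nT\log(NT)})$ & $O(N\sqrt{nT\log n})$ & $\Omega(N\sqrt{nT\log n})$\\
\bottomrule
\end{tabular}
\caption{Expected regret. The three lower bounds assume, respectively, $nT\ge N^2$; $d\le N/2$ and $nT\ge d^2N$; and $N\ge n2^n$ and $T\ge N^2$.}
\label{tab}
\end{table}

\begin{theorem}[Unstructured Preferences, Informal]
Under oblivious arrivals, the minimax regret is $\Theta(\min\{nT,N\sqrt{nT}\})$ for all $2\le n\le N$ and $T\ge1$.
\end{theorem}

\begin{theorem}[Separable Linear Preferences, Informal]
Under oblivious arrivals, the minimax regret is $\widetilde\Theta(\sqrt{dNnT})$ when $d\le N/2$ and $nT\ge d^2N$.
\end{theorem}

The earlier lower bound~\cite{JWWJS} covered unstructured preferences with $n=N$ and lost logarithmic factors. Ours hold even for a platform that is charged only for lost welfare. So, for unstructured preferences and oblivious arrivals, learning the prices as well as the matching costs only a constant factor in the worst case.

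\paragraph{Extension to adaptive arrivals.}
The analysis of~\cite{JWWJS} does not depend on how arrivals are generated. In that generality, we replace its factor $\log(NT)$ by $\log n$ and show that this factor cannot be removed (Section~\ref{sec:ext}). Some restriction on arrivals is thus necessary for our main theorem.

\subsection{Related work}

Much of the literature on bandit learning in matching markets concerns markets without money, as in Liu, Mania, and Jordan~\cite{LMJ20}. Subset Instability has been carried over to Markov markets by Min et al.~\cite{Min22} and to matched agents who play games by Athanasopoulos and Dimitrakakis~\cite{AD25}. These papers generalize the model. We know of no earlier improvement to the bounds of~\cite{JWWJS} in the model itself.

Without transfers, our problem is a combinatorial semi-bandit~\cite{KWAS15}. There, rates free of logarithms are known for a fixed action set~\cite{ABL14}. Our confidence bonus is the MOSS bonus of Audibert and Bubeck~\cite{AB09}, which Ye et al.~\cite{Ye25} adapted to semi-bandits. Takemura et al.~\cite{Tak21} treat linear payoffs, with regret linear in the dimension. Qin and Zhang~\cite{QZ26} treat general function classes, with regret polynomial in the number of base arms. These results bound lost welfare and do not address prices.

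Our linear algorithm uses the layered sample splitting of Auer~\cite{Auer02} and Chu et al.~\cite{Chu11}. What we add is a rule for moving between layers that applies to whole matchings and also certifies the prices. Jin~\cite{Jin26} recently proved that, in linear contextual bandits, the $\sqrt d$ rate of such methods is unattainable against adaptive action sets. Bacchiocchi, Cesari, and Colomboni~\cite{BCC26} obtain a logarithmic factor in a lower bound for adversarial bandits from an adversary that switches off good arms. Our adaptive lower bound has a similar mechanism.

Finally, exponential distributions on convex sets are familiar from simulated annealing~\cite{KV06} and the entropic barrier~\cite{BE15}, where the duality gap is likewise controlled by the dimension times the temperature. Comparing a Gibbs distribution with a reference set defined by the true objective is inspired by localized PAC-Bayes analysis~\cite{Cat07}. Proposition~\ref{prop:spread} adapts the classical derivation of isoperimetric inequalities from the Brunn--Minkowski inequality~\cite{Gar02}.

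\section{Preliminaries}

\subsection{Matching with transferable utilities}

A market $\A=\I\cup\J$ has customers $\I$ and providers $\J$. Agent $a$ gets utility $u_a(a')\in[-1,1]$ from a partner $a'$ on the other side, and $0$ if unmatched. The \emph{surplus} of a pair is $w_{ij}=u_i(j)+u_j(i)$. Matchings may be partial or empty. We write $\mu_X(a)$ for the partner of $a$ in a matching $X$, with $\mu_X(a)=a$ if there is none. For any $W\in\R^{\I\times\J}$, put $W(X)=\sum_{(i,j)\in X}W_{ij}$ and
\[
P(W)=\{p\in\R^{\A}_{\ge0}: p_i+p_j\ge W_{ij}\text{ for all }(i,j)\in\I\times\J\}.
\]
We call the elements of $P(W)$ \emph{prices}. By the Birkhoff--von Neumann theorem, a nonnegative matrix with row and column sums at most $1$ is a convex combination of matchings. Linear programming duality then gives
\begin{equation}\label{eq:dual}
\OPT(W):=\max_X W(X)=\min_{p\in P(W)}\|p\|_1 .
\end{equation}

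An \emph{outcome} is a matching $X$ with transfers $\tau\in\R^\A$, where $\tau_i+\tau_j=0$ for $(i,j)\in X$ and $\tau_a=0$ for unmatched $a$. Its Subset Instability~\cite{JWWJS} is
\[
I(X,\tau)=\max_{S\subseteq\A}\Bigl[\max_{X'\text{ a matching within }S}w(X')-\sum_{a\in S}\bigl(u_a(\mu_X(a))+\tau_a\bigr)\Bigr].
\]
Taking $S=\A$ shows that
\begin{equation}\label{eq:welfare}
I(X,\tau)\ge\Delta(X):=\OPT(w)-w(X)\ge 0.
\end{equation}

\subsection{Tools from convex geometry}

We use three classical results.
\begin{itemize}
\item \emph{Brunn--Minkowski} (see \cite{Gar02}): nonempty convex sets $K,L\subseteq\R^k$ satisfy $\vol(K+L)^{1/k}\ge\vol(K)^{1/k}+\vol(L)^{1/k}$.
\item \emph{Rogers--Shephard}~\cite{RS57}: a convex body $K\subseteq\R^k$ satisfies $\vol(K-K)\le\binom{2k}{k}\vol(K)\le4^k\vol(K)$.
\item \emph{Pr\'ekopa}~\cite{Pre73}: integrating out coordinates of a log-concave function gives a log-concave function.
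\end{itemize}
A subscript $S$ on a vector or a set denotes projection onto the coordinates in $S$. We write $y^+=\max\{y,0\}$ and $\log^+y=(\log y)^+$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

\section{Learning Problem and Feedback Model}

The platform has $N$ agents. In round $t=1,\dots,T$, a market $\A^t=\I^t\cup\J^t$ of at most $n$ of them arrives, where $2\le n\le N$. The platform picks an outcome $(X^t,\tau^t)$ on $\A^t$, possibly at random. It then sees $u_a(\mu_{X^t}(a))+\eta_{a,t}$ for each $a\in\A^t$. The noise terms are independent and satisfy $\E e^{\lambda\eta_{a,t}}\le e^{\lambda^2/2}$ for all real $\lambda$. The regret is $R_T=\sum_tI(X^t,\tau^t)$, with each term evaluated in the market $\A^t$.

Until Section~\ref{sec:ext}, the sequence $\A^1,\dots,\A^T$ is oblivious. Rounds in which one side is empty cost nothing, and we ignore them.

\subsection{Preference structure}

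\paragraph{Unstructured preferences.} The values $u_a(a')\in[-1,1]$ are arbitrary.

\paragraph{Separable linear preferences.} Here $u_a(a')=\langle\phi(a),c_{a'}\rangle$. The contexts $c_{a'}$ are observed, the vectors $\phi(a)$ are hidden, and both lie in the Euclidean unit ball of $\R^d$.

\section{Clearing the Market with Random Prices}\label{sec:prices}

This section concerns a single market $\A$ with $\nu=|\A|$ agents. Proofs appear in Appendix~\ref{app:prices}.

\subsection{From prices to transfers}

Let $\bar u$ be any estimate of the utilities, and let $W_{ij}=\bar u_i(j)+\bar u_j(i)$. Given prices $p\in P(W)$ and any matching $X$, we set
\begin{equation}\label{eq:transfer}
\tau_i=p_i-\bar u_i(j),\qquad\tau_j=-\tau_i\qquad\text{for }(i,j)\in X.
\end{equation}
These transfers are exactly zero-sum even if $X$ and $p$ are not optimal. Define the \emph{violation} of $p$ and the \emph{overestimation} on $X$ by
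\[
V(p)=\max_{X'}\sum_{(i,j)\in X'}(w_{ij}-p_i-p_j),\qquad
U(X)=\sum_{a\text{ matched in }X}\bigl(\bar u_a(\mu_X(a))-u_a(\mu_X(a))\bigr)^+ .
\]

\begin{proposition}\label{prop:decomp}
The outcome \eqref{eq:transfer} satisfies $I(X,\tau)\le V(p)+\bigl(\|p\|_1-W(X)\bigr)+U(X)$.
\end{proposition}

In~\cite{JWWJS} the first term vanishes because all upper confidence bounds hold at once, and the second because $(X,p)$ is an optimal primal-dual pair. We will let both terms be positive.

\subsection{Gibbs prices and their properties}

Fix a temperature $\eps>0$. The \emph{Gibbs distribution} $\Gamma_W$ has density $e^{-\|p\|_1/\eps}/Z(W)$ on $P(W)$, where
\[
Z(W)=\int_{P(W)}e^{-\|p\|_1/\eps}\,dp .
\]
At prices $p$, customer $i$ \emph{demands} provider $j$ if $W_{ij}-p_j$ is positive and exceeds $W_{ij'}-p_{j'}$ for all $j'\ne j$. The demand of a provider is defined symmetrically.

\begin{proposition}[Clearing in expectation]\label{prop:clear}
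The function $Z$ is differentiable. Put $x(W)=-\eps\nabla\log Z(W)$ and let $p\sim\Gamma_W$. Then:
\begin{enumerate}
\item $x_{ij}(W)=\PP[i\text{ demands }j]=\PP[j\text{ demands }i]$. In particular, $x(W)$ is a convex combination of matchings.
\item $\E\|p\|_1=\langle x(W),W\rangle+\nu\eps$.
\end{enumerate}
\end{proposition}

The next property ties $\Gamma_W$ to the true market. For $r>0$, the near-equilibrium prices of the true market form the convex body
\[
K(r)=\{q\in P(w):\|q\|_1\le\OPT(w)+r\}.
\]
If $x(W)$ has nearly optimal true welfare, then no marginal of $\Gamma_W$ can concentrate on a set much smaller than the corresponding projection of $K(r)$. No other relation between $W$ and $w$ is needed.

\begin{proposition}[Spread]\label{prop:spread}
Suppose $\OPT(w)-\langle x(W),w\rangle\le r$. For every $S\subseteq\A$ of size $k\ge1$, the density of $p_S$ under $\Gamma_W$ is at most
\[
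\Bigl(\frac{8r}{k\eps}\Bigr)^k\frac1{\vol(K(r)_S)} .
\]
\end{proposition}

\section{Regret Bounds}\label{sec:regret}

We state the upper bounds first. The algorithms and the main lemma follow, and the remaining proofs are in Appendix~\ref{app:regret}.

\begin{theorem}\label{thm:main}
For unstructured preferences and oblivious arrivals with $\sum_t|\A^t|\le B$, \textsc{GibbsMatch} has expected regret $O(\min\{B,N\sqrt B\})$. In particular, $B=nT$ gives
\[
\E R_T=O\bigl(\min\{nT,\,N\sqrt{nT}\}\bigr).
\]
\end{theorem}

The platform need not know $n$, $T$, or $B$. It can run a fresh copy with $B=2^l$ on the rounds in which the cumulative number of arrivals, including the current round, lies in $(2^{l-1},2^l]$. These epochs are deterministic, and their regret bounds sum geometrically.

\begin{theorem}\label{thm:linear}
For separable linear preferences and oblivious arrivals, \textsc{LayeredMatch} has expected regret $O\bigl(\sqrt{dNnT}\log^{3/2}(nT)\bigr)$.
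\end{theorem}

\subsection{Algorithm}

If $B<N^2$, \textsc{GibbsMatch} matches nobody. Otherwise it sets
\[
\eps=\frac N{\sqrt B}\le1,\qquad b_\eps(s)=\sqrt{\frac{32}s\log^+\frac1{s\eps^2}},
\]
and does the following in each round.
\begin{enumerate}
\item For agents $a,a'\in\A^t$ on opposite sides who have been matched $s\ge1$ times, let $\bar u_a(a')$ be $a$'s average report about $a'$ plus $b_\eps(s)$, clipped to $[-1,1]$. If $s=0$, let $\bar u_a(a')=1$. Put $W_{ij}=\bar u_i(j)+\bar u_j(i)$.
\item Draw $p\sim\Gamma_W$. Independently, draw a matching $X$ with $\PP[(i,j)\in X]=x_{ij}(W)$.
\item Play $X$ with the transfers \eqref{eq:transfer}.
\end{enumerate}
Step 2 involves sampling from, and integrating against, an explicit log-concave density. We treat these operations as exact and make no claim about running time.

\subsection{Main lemma}

\begin{lemma}\label{lem:main}
Fix a market with $\nu$ agents and surplus $w$. Let $W$ be a bounded random matrix such that, for every matching $M$ and every $y>0$,
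\begin{equation}\label{eq:tail}
\PP\bigl[W_{ij}\le w_{ij}-y\text{ for all }(i,j)\in M\bigr]\le(11\eps/y)^{8|M|}.
\end{equation}
Given $W$, draw $p\sim\Gamma_W$. Then $\E V(p)\le\E\langle x(W),W-w\rangle+C\nu\eps$ for a universal constant $C$.
\end{lemma}

\begin{proof}
Let $G=\OPT(w)-\langle x(W),w\rangle\ge0$ and $D=(\|p\|_1-\OPT(w))^+$. For $r=R\nu\eps$ with $R>0$, consider the event
\[
E_r=\{\,r/4<V(p)\le r/2,\ \ G\le r/2,\ \ D\le r/2\,\}.
\]
We will show that on $E_r$ some projection of $p$ lies in a set of small volume, which Proposition~\ref{prop:spread} makes unlikely. Write $K=K(r)$, and fix $p^*\in P(w)$ with $\|p^*\|_1=\OPT(w)$. Neither is random.

\paragraph{Step 1: Locating the prices.}
Suppose $E_r$ holds. Applying \eqref{eq:dual} to the matrix $(w_{ij}-p_i-p_j)$ gives $s\ge0$ with $\|s\|_1=V(p)\le r/2$ and $p+s\in P(w)$. Since $D\le r/2$, we have $p+s\in K$. Also $p^*+s\in K$. Hence $p$ lies in the deterministic set $Q=p^*+K-K$. By Rogers--Shephard, $\vol(Q_S)\le4^{|S|}\vol(K_S)$ for every nonempty $S$.

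\paragraph{Step 2: Finding a witness.}
Put $y_m=r/(8\sqrt{\nu m})$. Let $S\subseteq\A$ have size $2m$, and let $z\in\R^S$. Call a perfect matching $M$ of $S$ a \emph{witness} for $z$ if $w_{ij}-z_i-z_j\ge y_m$ for all $(i,j)\in M$. If $z$ has a witness, let $M(z)$ be the first one in a fixed order. Note that $M(z)$ does not depend on $W$. Define
\[
F(S,W)=\bigl\{z\in Q_S: z\text{ has a witness, and }W_{ij}\le w_{ij}-y_m\text{ for all }(i,j)\in M(z)\bigr\}.
\]

We claim that on $E_r$ we have $p_S\in F(S,W)$ for some nonempty $S$. Sort the terms $w_{ij}-p_i-p_j$ of a matching attaining $V(p)$ as $v_1\ge v_2\ge\cdots$. Since $\sum_{m\le\nu}y_m\le r/4<V(p)$, some $m$ has $v_m\ge y_m$. Let $S$ consist of the agents in the first $m$ pairs. Then $p_S\in Q_S$ has a witness. Because $p\in P(W)$, each $(i,j)\in M(p_S)$ satisfies $W_{ij}\le p_i+p_j\le w_{ij}-y_m$. This proves the claim.

\paragraph{Step 3: Bounding the probability of $E_r$.}
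Apply \eqref{eq:tail} to $M(z)$ for each fixed $z$ and integrate over $z\in Q_S$. This gives
\[
\E\vol(F(S,W))\le(11\eps/y_m)^{8m}\,16^m\vol(K_S).
\]
Given any $W$ with $G\le r$, Proposition~\ref{prop:spread} bounds the conditional probability of $p_S\in F(S,W)$ by $(4R\nu/m)^{2m}\vol(F(S,W))/\vol(K_S)$. There are at most $(e\nu/2m)^{2m}$ sets of size $2m$, and $11\eps/y_m=(88/R)\sqrt{m/\nu}$. Therefore
\[
\PP[E_r]\le\sum_{m=1}^{\lfloor\nu/2\rfloor}\biggl[\Bigl(\frac{e\nu}{2m}\Bigr)^2\Bigl(\frac{4R\nu}m\Bigr)^2\cdot16\cdot\Bigl(\frac{88}R\Bigr)^8\Bigl(\frac m\nu\Bigr)^4\biggr]^m\le\sum_{m\ge1}\Bigl(\frac{C_1}{R^6}\Bigr)^m,
\]
where $C_1=64e^2\,88^8$. The powers of $\nu/m$ cancel, which is why no logarithm appears.

\paragraph{Step 4: Summing over scales.}
Let $r_0=(2C_1)^{1/6}\nu\eps$. Step 3 gives $\PP[E_{2^lr_0}]\le2^{-6l}$ for all integers $l\ge0$. If $V(p)>\max\{G,D,r_0/4\}$, then one of these events holds. Thus
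\[
\E V(p)\le\E[G+D]+\frac{r_0}4+\sum_{l\ge0}\frac{2^lr_0}2\,2^{-6l}\le\E[G+D]+r_0 .
\]
To bound $\E[G+D]$, fix a matching $X^*$ optimal for $w$, and let $Y=\sum_{(i,j)\in X^*}(w_{ij}-W_{ij})^+$. Integrating \eqref{eq:tail} for single pairs gives $\E Y\le7\nu\eps$. Since $\|p\|_1\ge W(X^*)\ge\OPT(w)-Y$, we have $D\le\|p\|_1-\OPT(w)+Y$. Proposition~\ref{prop:clear} now yields
\[
\E[G+D]\le\E\bigl[\|p\|_1-\langle x(W),w\rangle+Y\bigr]\le\E\langle x(W),W-w\rangle+8\nu\eps.\qedhere
\]
\end{proof}

To prove Theorem~\ref{thm:main}, it remains to check \eqref{eq:tail} for the estimates of \textsc{GibbsMatch} and to sum the overestimation. Appendix~\ref{app:main} does both.

\subsection{An algorithm for separable linear preferences}

The extra $\sqrt d$ in~\cite{JWWJS} comes from confidence ellipsoids that must be valid under adaptive sampling. \textsc{LayeredMatch} avoids it by storing each round in one of $L=\lceil\log_2(2T)\rceil$ layers. The feedback stored in a layer never influences which matches are stored there.

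Let $(c,y)$ range over the partner contexts and reports of agent $a$ stored so far in layer $\ell$. Put $\alpha=1+\sqrt{2\log(2n^2T^2L)}$ and
\[
\Lambda_{a,\ell}=\mathrm{Id}+\sum cc^\top,\qquad
\hat\phi_{a,\ell}=\Lambda_{a,\ell}^{-1}\sum yc,\qquad
\omega_a^\ell(a')=\alpha\sqrt{c_{a'}^\top\Lambda_{a,\ell}^{-1}c_{a'}} .
\]
Let $\bar u^\ell_a(a')$ be $\langle\hat\phi_{a,\ell},c_{a'}\rangle+\omega^\ell_a(a')$ clipped to $[-1,1]$, and let $\bar u^0\equiv1$. Write $W^\ell_{ij}=\bar u^\ell_i(j)+\bar u^\ell_j(i)$ and $\omega^\ell(X)=\sum_{(i,j)\in X}(\omega^\ell_i(j)+\omega^\ell_j(i))$. Set $\gamma_\ell=n2^{-\ell}$. Each round starts at $\ell=1$ and proceeds as follows.
\begin{enumerate}
\item Let $X_\ell$ maximize $W^{\ell-1}(X)+8\omega^\ell(X)$ over matchings of $\A^t$, with a fixed rule for ties.
\item If $\omega^\ell(X_\ell)\le\gamma_\ell$ and $\ell<L$, increase $\ell$ by one and return to step 1.
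\item Otherwise, take $p\in P(W^{\ell-1})$ with $\|p\|_1=\OPT(W^{\ell-1})$. Play $X_\ell$ with the transfers \eqref{eq:transfer} for $\bar u^{\ell-1}$, and store the round in layer $\ell$ only.
\end{enumerate}
A round needs at most $L+1$ maximum weight matching computations. Passing the test in step 2 certifies that the uncertainty of \emph{every} matching is small compared with its suboptimality, up to $O(\gamma_\ell)$. This makes the prices of the next layer accurate. Appendix~\ref{app:linear} gives the proof.

\subsection{Matching lower bounds}

\begin{theorem}\label{thm:lower}
Consider a platform with $\lfloor N/2\rfloor$ customers, $\lceil N/2\rceil$ providers, and standard Gaussian noise. For all $2\le n\le N$, all $T\ge1$, and every algorithm:
\begin{enumerate}
\item some unstructured instance with oblivious arrivals has $\E R_T=\Omega(\min\{nT,N\sqrt{nT}\})$;
\item if $d\le N/2$ and $nT\ge d^2N$, some separable linear instance with oblivious arrivals has $\E R_T=\Omega(\sqrt{dNnT})$.
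\end{enumerate}
\end{theorem}

As in~\cite{JWWJS}, we give each customer a hard bandit problem and apply \eqref{eq:welfare}. That paper adds logarithmically many copies of each provider so that customers do not compete. We observe that a constant fraction of customers avoid competition anyway, and we rotate through blocks of the market to handle $n<N$. See Appendix~\ref{app:lower}.

\section{Extension to Adaptive Arrivals}\label{sec:ext}

Lemma~\ref{lem:main} needs the body $K(r)$, and hence the market, to be independent of the estimation errors. We now let $\A^t$ depend on the utilities and on everything that happened before round $t$.

\begin{theorem}\label{thm:adaptive}
For unstructured preferences and adaptive arrivals, some algorithm has $\E R_T=O(N\sqrt{nT\log n})$. Conversely, let $N\ge n2^n$ and $T\ge N^2$. On the platform of Theorem~\ref{thm:lower}, every algorithm has $\E R_T=\Omega(N\sqrt{nT\log n})$ for some utilities and some adaptive arrival rule.
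\end{theorem}

For the upper bound, we raise the confidence level of a pair according to how often it has been present. For the lower bound, the arrival rule withdraws each pair as soon as the evidence starts to favor it. The platform must then keep sampling the remaining pairs until it has nearly ruled each one out. Both proofs are in Appendix~\ref{app:adaptive}.

\section{When are prices no harder to learn than matchings?}

We have shown that, for unstructured preferences and oblivious arrivals, the two problems have the same minimax regret up to a constant. We have not tried to optimize that constant, and it is large.

Several cases remain open. We do not improve the bound of~\cite{JWWJS} for typed preferences. There, one estimation error is shared by many pairs, so \eqref{eq:tail} fails. Under adaptive arrivals, we do not know the exact rate when $n$ is large relative to $\log N$, or the dependence on $d$ for linear preferences. The results of Jin~\cite{Jin26} suggest that the latter may exceed $\sqrt d$. Finally, the proof of Proposition~\ref{prop:spread} uses little about matchings beyond linear programming duality. Can random prices give sharp rates in markets where agents trade bundles?

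\appendix

\section{Proofs for Section \ref{sec:prices}}\label{app:prices}

\subsection{Proof of Proposition \ref{prop:decomp}}

Let $z_a=u_a(\mu_X(a))+\tau_a$. Since $p\ge0$, any matching $X'$ within a coalition $S$ has $w(X')-\sum_{a\in S}p_a\le V(p)$. Hence $I(X,\tau)\le V(p)+\sum_a(p_a-z_a)^+$. An unmatched agent has $p_a-z_a=p_a$. For $(i,j)\in X$,
\[
p_i-z_i=\bar u_i(j)-u_i(j),\qquad p_j-z_j=(p_i+p_j-W_{ij})+\bar u_j(i)-u_j(i).
\]
The slacks $p_i+p_j-W_{ij}$ of the matched pairs and the prices of the unmatched agents are nonnegative, and they sum to $\|p\|_1-W(X)$. The positive parts of the other terms sum to $U(X)$. \qed

\subsection{Proof of Proposition \ref{prop:clear}}

Integrating out the customers' prices gives
\[
Z(W)=\eps^{|\I|}\int_{\R^\J_{\ge0}}\exp\Bigl(-\frac1\eps\sum_jp_j-\frac1\eps\sum_i\max_j\,(W_{ij}-p_j)^+\Bigr)dp_\J ,
\]
and the integrand is proportional to the density of $p_\J$. As a function of $W$, the integrand is Lipschitz with a constant proportional to the integrable function $e^{-\sum_jp_j/\eps}$. It is differentiable at any given $W$ for almost every $p_\J$, since ties have measure zero. By dominated convergence, $Z$ is differentiable and
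\[
\partial Z/\partial W_{ij}=-Z(W)\,\PP[i\text{ demands }j]/\eps .
\]
Integrating out the providers instead gives the same formula with $\PP[j\text{ demands }i]$. Each agent demands at most one partner, so the row and column sums of $x(W)$ are at most $1$.

For part 2, note that $P(\lambda W)=\lambda P(W)$ for $\lambda>0$. Hence $Z(\lambda W)=\lambda^\nu\int_{P(W)}e^{-\lambda\|p\|_1/\eps}dp$. Taking logarithmic derivatives at $\lambda=1$ gives $-\langle x(W),W\rangle/\eps=\nu-\E\|p\|_1/\eps$. \qed

\subsection{Proof of Proposition \ref{prop:spread}}

Write $K=K(r)$ and $H=\OPT(w)+r$. For $z\in\R^S$, let $f_W(z)$ be the integral of $e^{-\|p\|_1/\eps}\mathbf 1[p\in P(W)]$ over the coordinates outside $S$, with $p_S=z$. (If $S=\A$, nothing is integrated.) The density of $p_S$ is $g=f_W/Z(W)$. It is bounded, and it is log-concave by Pr\'ekopa's theorem. Let $g^*=\sup g$. For $0<t<g^*$, the level set $L_t=\{g>t\}$ is nonempty and convex.

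\paragraph{Step 1: Perturbing $W$ in the direction of $w$.}
For $q\in K$ and $\lambda>0$ we have $P(W)+\lambda q\subseteq P(W+\lambda w)$ and $\|q\|_1\le H$. Translating by $\lambda q$ therefore shows that
\[
f_{W+\lambda w}(z+\lambda q_S)\ge e^{-\lambda H/\eps}f_W(z).
\]
So the function $e^{\lambda H/\eps}f_{W+\lambda w}/Z(W)$ exceeds $t$ on all of $L_t+\lambda K_S$. Integrating over levels and using Brunn--Minkowski,
\[
\frac{e^{\lambda H/\eps}Z(W+\lambda w)}{Z(W)}\ge\int_0^{g^*}\vol(L_t+\lambda K_S)\,dt\ge1+\lambda k\vol(K_S)^{1/k}\int_0^{g^*}\vol(L_t)^{1-1/k}dt .
\]
The left side equals $1$ at $\lambda=0$. Its derivative there is $(H-\langle x(W),w\rangle)/\eps\le2r/\eps$. Hence
\begin{equation}\label{eq:iso}
k\vol(K_S)^{1/k}\int_0^{g^*}\vol(L_t)^{1-1/k}dt\le 2r/\eps .
\end{equation}

\paragraph{Step 2: Passing to the maximum density.}
Let $\theta=k/(k+1)$. Since $\vol(L_t)\le1/t$, the integral in \eqref{eq:iso} is at least
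\[
\int_0^{g^*}t^{1/k}\vol(L_t)\,dt=\theta\int g^{1+1/k}.
\]
For any $z_0$, log-concavity gives $g(\theta z+(1-\theta)z_0)^{1+1/k}\ge g(z)g(z_0)^{1/k}$. Integrating over $z$ yields $\theta^{-k}\int g^{1+1/k}\ge g(z_0)^{1/k}$. The integral in \eqref{eq:iso} is therefore at least $\theta^{k+1}(g^*)^{1/k}\ge(g^*)^{1/k}/4$. Thus $(g^*\vol(K_S))^{1/k}\le8r/(k\eps)$. \qed

\section{Proofs for Section \ref{sec:regret}}\label{app:regret}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

An \emph{arm} is an ordered pair $e=(a,a')$ of agents on opposite sides. There are at most $N^2/2$ arms. Let $T_e$ be the number of rounds in which the pair is matched. For $s\le T_e$, let $\Sigma_e(s)$ be the total noise in the first $s$ reports of $a$ about $a'$. Define
\[
\xi_e(\eps)=\max_{1\le s\le T_e}\bigl(-\Sigma_e(s)/s-b_\eps(s)\bigr)^+,
\]
with $\xi_e(\eps)=0$ if $T_e=0$. Clipping only moves an estimate toward the truth, so $u_a(a')-\bar u_a(a')\le\xi_e(\eps)$ in every round. The next lemma is a joint version of the standard peeling analysis of MOSS~\cite{AB09}.

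\begin{lemma}\label{lem:moss}
The following hold for every $\eps>0$, every algorithm, and even adaptive arrivals.
\begin{enumerate}
\item If $e_1,\dots,e_m$ have distinct first agents and $y>0$, then $\PP[\xi_{e_l}(\eps)\ge y\text{ for all }l]\le(5\eps/y)^{8m}$.
\item For each arm $e$, $\E\sum_{s=1}^{T_e}\bigl[b_\eps(s)+(\Sigma_e(s)/s-\eps)^+\bigr]\le17/\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For integers $k\ge0$, put $h_k=2^k(y+b_\eps(2^{k+1}))$ and $\lambda_k=h_k/2^{k+1}$. Suppose $\xi_e(\eps)\ge y$. Since $b_\eps$ is nonincreasing, there are $k$ and $s\in[2^k,2^{k+1})$ with $-\Sigma_e(s)\ge h_k$. Consider the process $\exp(-\lambda_k\Sigma_e(s)-\lambda_k^2s/2)$, indexed by rounds, with $s$ the current count of $e$. It then reaches the level $\theta_k=\exp(h_k^2/2^{k+2})$.

Fix $k_1,\dots,k_m$. Form this process for each $(e_l,k_l)$, and freeze it once it is at least $\theta_{k_l}$. In any round the matching is chosen before the noise is drawn, and the $m$ processes use the independent noise terms of distinct agents. Their product is thus a nonnegative supermartingale starting at $1$. By Markov's inequality, all $m$ reach their levels with probability at most $\prod_l\theta_{k_l}^{-1}$. A union bound over $k_1,\dots,k_m$ bounds the probability in part 1 by $(\sum_k\theta_k^{-1})^m$.

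Let $z_k=2^ky^2/4$. Then $\log\theta_k\ge z_k+4\log^+(1/(2^{k+1}\eps^2))$, so
\[
\sum_k\theta_k^{-1}\le\sum_k(2^{k+1}\eps^2)^4e^{-z_k}=8^4(\eps/y)^8\sum_kz_k^4e^{-z_k}.
\]
Since $z^4e^{-z}\le\min\{z^4,22/z\}$ and the $z_k$ double, the last sum is at most $46$. As $46\cdot8^4\le5^8$, part 1 follows.

For part 2, first note that
\[
\sum_{s\ge1}b_\eps(s)\le\frac{\sqrt{32}}\eps\int_0^1\sqrt{\frac{\log(1/v)}v}\,dv=\frac{8\sqrt\pi}\eps\le\frac{15}\eps .
\]
The exponential supermartingale also gives $\PP[T_e\ge s,\ \Sigma_e(s)\ge sy]\le e^{-sy^2/2}$. So the remaining terms have expected sum at most $\int_\eps^\infty\sum_{s\ge1}e^{-sy^2/2}dy\le\int_\eps^\infty2y^{-2}dy=2/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The empty matching has instability at most $|\A^t|$, which settles the case $B<N^2$. Assume $B\ge N^2$ and fix a round $t$. The market $\A^t$ is deterministic.

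If $W_{ij}\le w_{ij}-y$, then one of the arms $(i,j)$ and $(j,i)$ has $\xi_e(\eps)\ge y/2$. By Lemma~\ref{lem:moss} and a union bound over these choices, the left side of \eqref{eq:tail} is at most $2^{|M|}(10\eps/y)^{8|M|}\le(11\eps/y)^{8|M|}$. So Lemma~\ref{lem:main} applies.

Let $U_t$ be the overestimation on $X^t$. Since $X^t$ has marginals $x(W)$, we have $\E\langle x(W),W-w\rangle\le\E U_t$. By Proposition~\ref{prop:clear}, $\E[\|p\|_1-W(X^t)]=|\A^t|\eps$. Proposition~\ref{prop:decomp} gives
\[
\E I(X^t,\tau^t)\le2\E U_t+(C+1)|\A^t|\eps .
\]
The first play of an arm contributes at most $2$ to $\sum_tU_t$. A play after $s\ge1$ samples contributes at most $\eps+b_\eps(s)+(\Sigma_e(s)/s-\eps)^+$. There are at most $B$ plays in all, so Lemma~\ref{lem:moss} yields
\begin{equation}\label{eq:over}
\E\sum_tU_t\le B\eps+\frac{N^2}2\Bigl(2+\frac{17}\eps\Bigr)\le11N\sqrt B .
\end{equation}
Summing over rounds gives $\E R_T\le(C+23)N\sqrt B$.
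\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}\label{app:linear}

Let $E$ be the event that $|\langle\hat\phi_{a,\ell}-\phi(a),c_{a'}\rangle|\le\omega^\ell_a(a')$ in every round, for every layer and every arm present.

\paragraph{Step 1: The event $E$ is likely.}
Fix $t$ and $\ell$. Fix also a set $\Psi$ of rounds before $t$ and a matching for each round in $\Psi$. Let $F$ be the event that, at the start of round $t$, layer $\ell$ holds exactly these rounds and matchings.

In any round, the choices of $X_1,\dots,X_\ell$ and the tests applied to them use only $W^0,\dots,W^{\ell-1}$ and $\omega^1,\dots,\omega^\ell$. They use no feedback stored in layer $\ell$ or above, and the arrivals are fixed. Suppose $F$ holds and we alter the noise in the rounds of $\Psi$. By induction over rounds, the contents of the layers below $\ell$ are unchanged, and so are the rounds and matchings in layer $\ell$. Thus $F$ is determined by the noise outside $\Psi$, and it is independent of the noise in $\Psi$.

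Given $F$, the matrix $\Lambda=\Lambda_{a,\ell}$ is fixed, and
\[
\langle\hat\phi_{a,\ell}-\phi(a),c_{a'}\rangle=-c_{a'}^\top\Lambda^{-1}\phi(a)+\sum(c_{a'}^\top\Lambda^{-1}c)\,\eta ,
\]
where the sum is over $a$'s stored contexts $c$ and their noise terms $\eta$. Let $\sigma^2=c_{a'}^\top\Lambda^{-1}c_{a'}$. The first term has magnitude at most $\sigma$, and the squared coefficients of the second sum to at most $\sigma^2$. So the error exceeds $\alpha\sigma$ in magnitude with probability at most $1/(n^2T^2L)$. Averaging over $F$ and taking a union bound gives $\PP[E]\ge1-1/T$.

Estimates are clipped, so Proposition~\ref{prop:decomp} bounds the instability in any round by $5n$. The complement of $E$ thus contributes at most $5n$ to $\E R_T$. From now on assume $E$, so that $u\le\bar u^\ell\le u+2\omega^\ell$ for all $\ell\ge1$.

\paragraph{Step 2: An invariant.}
Fix a round. We claim that if the algorithm reaches layer $\ell$, then
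\begin{equation}\label{eq:inv}
W^{\ell-1}(X)\le\OPT(w)-\tfrac34\Delta(X)+8\gamma_\ell\qquad\text{for every matching }X .
\end{equation}
For $\ell=1$ this holds because $W^0(X)\le w(X)+2n$ and $8\gamma_1=4n$. Suppose it holds at $\ell$ and the algorithm moves on, so that $\omega^\ell(X_\ell)\le\gamma_\ell$. By optimism, the choice of $X_\ell$, and \eqref{eq:inv}, every $X$ satisfies
\[
w(X)+8\omega^\ell(X)\le W^{\ell-1}(X_\ell)+8\omega^\ell(X_\ell)\le\OPT(w)+16\gamma_\ell .
\]
Hence $W^\ell(X)\le w(X)+2\omega^\ell(X)\le w(X)+\frac14\Delta(X)+4\gamma_\ell$, which is \eqref{eq:inv} for $\ell+1$.

\paragraph{Step 3: The loss in one round.}
Suppose the round stops at layer $\ell$, and put $\omega_t=\omega^\ell(X_\ell)$. Comparing $X_\ell$ with an optimal matching gives $\OPT(w)\le W^{\ell-1}(X_\ell)+8\omega_t$. With \eqref{eq:inv}, this yields $\Delta(X_\ell)\le\frac{32}3(\gamma_\ell+\omega_t)$. The invariant also gives $\|p\|_1=\OPT(W^{\ell-1})\le\OPT(w)+8\gamma_\ell$. By optimism, $V(p)=0$ and $U(X_\ell)=W^{\ell-1}(X_\ell)-w(X_\ell)$. Proposition~\ref{prop:decomp} now gives
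\[
I(X^t,\tau^t)\le\|p\|_1-w(X_\ell)\le19\gamma_\ell+11\omega_t\le30\omega_t+19n/T,
\]
because either $\gamma_\ell<\omega_t$, or $\ell=L$ and $\gamma_L\le n/T$.

\paragraph{Step 4: Summing the widths.}
We use the elliptical potential lemma~\cite[Lemma 11]{APS11}: if $c_1,\dots,c_m$ lie in the unit ball of $\R^d$ and $\Lambda_s=\mathrm{Id}+\sum_{s'<s}c_{s'}c_{s'}^\top$, then $\sum_sc_s^\top\Lambda_s^{-1}c_s\le2d\log(1+m/d)$. An agent has at most one partner per round, so the lemma applies to each of the $NL$ pairs of an agent and a layer. The sum $\sum_t\omega_t$ consists of at most $nT$ individual widths. By Cauchy--Schwarz,
\[
\sum_t\omega_t\le\alpha\sqrt{nT\cdot NL\cdot2d\log(1+T)}=O\bigl(\sqrt{dNnT}\log^{3/2}(nT)\bigr).
\]
Together with Steps 1 and 3, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\bar N=\lfloor N/2\rfloor$. One construction serves both parts, with $d=\bar N$ in part 1.

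\paragraph{Step 1: Constructing a random instance.}
Let $k=\min\{d,\lfloor n/2\rfloor\}$, and let $h$ be the largest multiple of $k$ not exceeding $n/2$. Form $g=\lfloor\bar N/h\rfloor$ disjoint groups of $h$ customers and $g'=\lfloor d/k\rfloor$ disjoint groups of $h$ providers. There are enough providers, because either $g'=1$, or $h=k$ and $g'h\le d$. Split each provider group into $k$ equal \emph{classes}. Note that
\begin{equation}\label{eq:sizes}
h\ge n/6,\qquad gh\ge N/6,\qquad d/2\le g'k\le d .
\end{equation}
A \emph{block} is a customer group together with a provider group. The $gg'$ blocks arrive in rotation, so each appears at most $T'=\lceil T/(gg')\rceil$ times. Put $\rho=\frac13\min\{1,\sqrt{k/T'}\}$.

Independently for each customer $i$ in a group and each provider group $J$, draw a uniform \emph{target} in $J$ and a uniform sign $\sigma\in\{\pm1\}$. Set $u_i(j)=\sigma\rho$ for all $j$ in the class of the target. All other utilities are $0$. Every provider who is the target of some customer in the block with a positive sign can be matched to such a customer. Hence in each round
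\[
\E\OPT(w)\ge\rho h\bigl(1-(1-\tfrac1{2h})^h\bigr)\ge0.39\rho h .
\]

\paragraph{Step 2: Bounding the platform's welfare.}
We use the change of measure of~\cite{ACFS02}. Fix $i$ and $J$, and condition on all other draws. Suppose their block appears $T_0\le T'$ times. Let $N_c$ count the matches of $i$ to class $c$ of $J$. Let $\E_{c,\sigma}$ refer to target class $c$ and sign $\sigma$, and let $\E_0$ refer to $u_i\equiv0$ on $J$. The Kullback--Leibler divergence $\mathrm{KL}(\PP_0\|\PP_{c,\sigma})$ between the laws of the history is $\rho^2\E_0N_c/2$. By Pinsker's inequality, $|\E_{c,\sigma}N_c-\E_0N_c|\le\frac12T_0\rho\sqrt{\E_0N_c}$. Since $\sum_c\E_0N_c\le T'$, the expected total utility of $i$ from $J$ is
\[
\frac\rho{2k}\sum_c\bigl(\E_{c,+}N_c-\E_{c,-}N_c\bigr)\le\frac{\rho^2T_0}2\sqrt{\frac{T'}k}\le\frac{\rho T_0}6 .
\]
Summing over $i$ and $J$ and using \eqref{eq:welfare}, the regret averaged over the instance is at least $(0.39-\frac16)\rho hT\ge\rho hT/5$.

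\paragraph{Step 3: Concluding.}
If $T\le gg'$, then $\rho=1/3$. Otherwise $T'\le2T/(gg')$. In both cases, \eqref{eq:sizes} gives
\[
\rho hT\ge\tfrac13\min\Bigl\{hT,\sqrt{(g'k)(gh)hT/2}\Bigr\}=\Omega\bigl(\min\{nT,\sqrt{dNnT}\}\bigr).
\]
Taking $d=\bar N$ proves part 1.

For part 2, give the $g'k\le d$ classes distinct standard basis vectors as contexts, and give all other agents context $0$. The utilities above are then separable linear, with $\phi=0$ for providers. Since $g\le3N/n$ and $g'\le d$, each customer has
\[
\|\phi(i)\|_2^2\le g'\rho^2\le\frac{g'k\cdot gg'}{9T}\le\frac{d^2N}{3nT}\le1 .
\]
Finally, $nT\ge dN$, so the minimum above is $\sqrt{dNnT}$. \qed

\section{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}

\subsection{Upper bound}

If $nT<N^2$, match nobody. Otherwise let $\eps=N/\sqrt{nT}$ and $H=\lceil n^2T/N^2\rceil\le2n^2T/N^2$. When an arm is present for the $k$-th time, say that it is in \emph{phase} $l=\lceil k/H\rceil$. Compute its estimate as in \textsc{GibbsMatch}, but with the bonus $b_{\eps_l}$, where $\eps_l=\eps/(nl^2)$. Play an optimal primal-dual pair $(X,p)$ for $W$ with the transfers \eqref{eq:transfer}. By Proposition~\ref{prop:decomp}, the instability in round $t$ is at most $V(p)+U_t$.

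The violation $V(p)$ is at most the sum of $\xi_e(\eps_l)$ over the arms present, each taken in its current phase. An arm is present at most $H$ times per phase, and $\E\xi_e(\eps_l)\le6\eps_l$ by Lemma~\ref{lem:moss}. The expected total violation is therefore at most
\[
\frac{N^2}2H\sum_{l\ge1}\frac{6\eps}{nl^2}\le10nT\eps=10N\sqrt{nT}.
\]

For the overestimation, note that $b_{\eps_l}(s)\le b_\eps(s)+8\sqrt{\log(nl^2)/s}$. Let $L_e\ge1$ be the last phase of arm $e$, with $L_e=1$ if it never appears. At most $n^2/2$ arms are present in a round, so $\sum_eL_e\le N^2/2+n^2T/(2H)\le N^2$. The larger bonuses thus add at most
\[
\sum_e16\sqrt{T_e\log(nL_e^2)}\le16\sqrt{nT}\sqrt{\tfrac12N^2\log n+2N^2}
\]
to the bound \eqref{eq:over} with $B=nT$, whose proof did not use obliviousness. The total is $O(N\sqrt{nT\log n})$. \qed

\subsection{Lower bound}

Let $h=\lfloor n/2\rfloor$ and $\bar N=\lfloor N/2\rfloor\ge h4^h$. If $h$ is below a universal constant, the claim follows from Theorem~\ref{thm:lower}, so assume that $h$ is large. By conditioning on its random seed, we may take the algorithm to be deterministic.

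\paragraph{Step 1: The instance and the arrival rule.}
Use $\bar N$ customers and $\bar N$ providers. Providers have zero utilities. Let $u_i(j)=\rho\theta_{ij}$, where the $\theta_{ij}$ are independent Bernoulli$(1/64)$ variables and $\rho^2=\bar N^2\log h/(16hT)\le1$. Let $\pi_{ij}$ be the current posterior probability that $\theta_{ij}=1$. Call a pair \emph{live} if $4/h\le\pi_{ij}\le1/4$.

If there are $h$ customers and $h$ providers all of whose pairs are live, the first such market in a fixed order arrives. Otherwise nobody arrives. Arrivals are a function of the observed history, so the $\theta_{ij}$ remain independent under the posterior. A pair that is not live is never sampled again, so it never becomes live again.

\paragraph{Step 2: Each arriving market is costly.}
Condition on the history. The platform's matching has expected welfare at most $\rho h/4$. For comparison, go through $\lceil h/2\rceil$ of the customers, and match each to a free provider with $\theta_{ij}=1$ if there is one. At least $h/2$ providers are free at each attempt, so it succeeds with probability at least $1-(1-4/h)^{h/2}\ge1-e^{-2}$. Thus $\E\OPT(w)\ge0.43\rho h$. By \eqref{eq:welfare}, the expected instability is at least $\rho h/6$.

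\paragraph{Step 3: Most pairs stay live.}
The final value of $\pi_{ij}$ has mean $1/64$, so it exceeds $1/4$ with probability at most $1/16$. Each sample of the pair raises $\log(1/\pi_{ij})$ in conditional expectation by
\[
\mathrm{KL}\bigl(\pi_{ij}\mathcal N(\rho,1)+(1-\pi_{ij})\mathcal N(0,1)\,\big\|\,\mathcal N(\rho,1)\bigr)\le\rho^2/2,
\]
where the inequality follows from convexity. There are at most $hT$ samples in all. By Markov's inequality, the expected fraction of pairs that end below $4/h$ is at most
\[
\frac{\log64+\rho^2hT/(2\bar N^2)}{\log(h/4)}=\frac{\log64+\frac1{32}\log h}{\log(h/4)}\le\frac1{16}
\]
for large $h$. The expected fraction of pairs that are not live at the end is thus at most $1/8$. So with probability at least $3/4$, at least half of the pairs are live in every round.

\paragraph{Step 4: Markets keep arriving.}
We use the counting argument of K\H{o}v\'ari, S\'os, and Tur\'an~\cite{KST54}. Suppose at least half of the pairs are live, and let customer $i$ belong to $d_i$ live pairs. Choose $h$ providers uniformly without replacement. All of them are live with $i$ with probability at least $((d_i-h)^+/\bar N)^h$. By convexity and $\bar N\ge4h$, the expected number of such customers is at least $\bar N4^{-h}\ge h$. So a market of live pairs exists.

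By Step 3, a market therefore arrives in at least $3T/4$ rounds in expectation. By Step 2, the regret averaged over $\theta$ is at least $\rho hT/8=\Omega(N\sqrt{nT\log n})$. Some fixed $\theta$ attains this bound. \qed

\end{document}
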